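# Exact Minimax Constants for Covariance Matrix Estimation under the $\ell_1$ Norm

Claude

*Autonomous unpublished manuscript*

Xue and Zou (2012), building on Cai and Zhou (2012), found the minimax rates for estimating a large covariance matrix over two geometric decay spaces. We sharpen their theorem from rates to exact asymptotics, over their whole range of sample sizes and dimensions. We then obtain the exact asymptotic risk for general decay sequences, polynomial ones included. Finally, we show that one simple estimator attains the optimal constants over both geometric decay spaces.

## 1. Exact Constants for Geometric Decay Spaces

We observe $n$ independent $N_p(0,\Sigma)$ vectors, with sample covariance matrix $(\sigma^*_{ij})$. Put $L=\log p$. All limits are taken as $n\to\infty$ with $L\ll n<p$, and $x\sim y$ means $x/y\to1$. The norm $\|\cdot\|_1$ of a matrix is its largest absolute column sum, and

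$$\mathcal R(\mathcal P)=\inf_{\hat\Sigma}\sup_{\Sigma\in\mathcal P}\mathrm E\|\hat\Sigma-\Sigma\|_1^2,$$

where the infimum is over all matrix-valued estimators. Let $\sigma_{[k]j}$ be the $k$th largest off-diagonal entry of column $j$ in absolute value. For a fixed positive, nonincreasing, summable sequence $a$, consider the following spaces of positive definite matrices:

$$\mathcal A(a)=\{\Sigma:|\sigma_{ij}|\le a_{|i-j|}\text{ for }i\ne j,\ \max_i\sigma_{ii}\le1\},$$

$$\mathcal B(a)=\{\Sigma:|\sigma_{[k]j}|\le a_k\text{ for all }j,k,\ \max_i\sigma_{ii}\le1\}.$$

If the variances are bounded by $\rho$ instead of 1, replace $a$ by $a/\rho$ and multiply the risk by $\rho^2$. For $a_k=M\eta^k$ with $0<\eta<1$, we write $\mathcal A_\eta$ and $\mathcal B_\eta$. Theorem 1 of Xue and Zou (2012) states that

$$\mathcal R(\mathcal B_\eta)\asymp\frac{\log p}{n}\log^2\Big(\frac n{\log p}\Big),\qquad \mathcal R(\mathcal A_\eta)\asymp\frac{\log p}{n}\log\Big(\frac n{\log p}\Big).$$

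Later work under the spectral norm treats general decay (Al-Ghattas et al. (2024); Sun, Chen and Qiu (2026)) and data-driven bandwidths (Huang, Ing and Tsay (2026)). These results also leave the constants unspecified. Exact constants are classical in function estimation (Pinsker (1980); Korostelev (1993); Donoho (1994)) and for sparse normal means (Donoho and Johnstone (1994)). We are not aware of a published exact constant for the spaces above.

Let $\mathcal A^m$ denote $\mathcal A(a)$ in dimension $m$. With $Z\sim N_m(0,\Gamma)$ and $s>0$, define

$$f=\sup_m\sup_{\Gamma\in\mathcal A^m}\|\Gamma\|_2,\qquad \chi_m(s)=\sup_{\Gamma\in\mathcal A^m}\frac sm\log\mathrm Ee^{\|Z\|_1/s},\qquad\chi=\sup_m\chi_m .$$

These quantities do not involve $n$ or $p$. For geometric decay let $k_n=\lceil\log(n/L)/\{2\log(1/\eta)\}\rceil$, and set

$$t_n=\sqrt{2\log(p/k_n)},\qquad e_n=\min(k_n,L)^{-1/5},\qquad\lambda_n=(1+e_n)t_n/\sqrt n.\tag{1.1}$$

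We use the banding and thresholding estimators of Bickel and Levina (2008a,b), with entries $\sigma^*_{ij}I(|i-j|\le k_n)$ and $\sigma^*_{ij}I(i=j\text{ or }|\sigma^*_{ij}|\ge\lambda_n)$.

**Theorem 1.** *Thresholding is asymptotically minimax over $\mathcal B_\eta$, constant included, and*

$$\mathcal R(\mathcal B_\eta)\sim\frac1{2\log^2(1/\eta)}\cdot\frac{\log p}n\log^2\Big(\frac n{\log p}\Big).\tag{1.2}$$

*Banding is asymptotically minimax over $\mathcal A_\eta$, constant included, and*

$$\mathcal R(\mathcal A_\eta)\sim\frac1n\Big[\inf_{s>0}\{s\log p+2k_n\chi(s)\}\Big]^2.\tag{1.3}$$

*The right side of (1.3) lies between $4fk_nL/n$ and $4fk_n(L+2k_n\log2)/n$. In particular, if $\log p/\log n\to\infty$, then*

$$\mathcal R(\mathcal A_\eta)\sim\frac{2f}{\log(1/\eta)}\cdot\frac{\log p}n\log\Big(\frac n{\log p}\Big).\tag{1.4}$$

When $2M\eta\le1+\eta$, the Toeplitz matrices with first row $(1,M\eta,M\eta^2,\dots)$ are positive definite, so $f=1+2M\eta/(1-\eta)$. In the autoregressive case $M=1$, the constant in (1.4) is therefore $2(1+\eta)/\{(1-\eta)\log(1/\eta)\}$. When $\log p\asymp\log n$, formula (1.3) is still exact, but we have no closed form for it.

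The two spaces are hardest at different places. Over $\mathcal B_\eta$, the least favorable matrices are near the identity. Over $\mathcal A_\eta$, correlation among neighboring variables aligns the errors within a column. On matrices with $\|\Sigma\|_2\to1$, our proof gives the upper bound (1.4) with 1 in place of $f$. Thus the perturbations of the identity used in the earlier lower bounds cannot give the constant. For $M=1$ and $\eta=0.9$ they miss it by a factor of at least 19.

## 2. General Decay Spaces

Under slower decay the bias contributes to the constant, and $\chi$ must be replaced by the value of an estimation problem. For $Z\sim N_m(0,\Gamma)$ and $\tau\in(0,\infty)^m$, let

$$G(\Gamma,\tau,s)=\inf_d\ \sup_{|\theta_i|\le\tau_i\ \forall i}\ s\log\mathrm E\exp\{\|d(\theta+Z)-\theta\|_1/s\},$$

where $d$ ranges over measurable rules. For scalar $\tau$, let

$$\psi_m(\tau,s)=\frac1m\sup_{\Gamma\in\mathcal A^m}G(\Gamma,\tau\mathbf 1,s),\qquad\psi=\sup_m\psi_m .$$

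We assume that the tails $A_k=\sum_{i\ge k}a_i$ satisfy

$$\limsup_{k\to\infty}A_{2k}/A_k<1.\tag{2.1}$$

This holds for $a_k=Mk^{-\alpha-1}$ and for $a_k=M\exp(-ck^{\alpha})$, for all $\alpha,c>0$.

**Theorem 2.** *Assume (2.1). Let $k_n\asymp\sum_k\min(1,a_k\sqrt{n/L})$, and define $t_n$ and $\lambda_n$ by (1.1). Then*

$$\mathcal R(\mathcal B(a))\sim\frac1n\Big[\sum_{k\ge1}\min(\sqrt n\,a_k,t_n)\Big]^2,\tag{2.2}$$

*and thresholding attains this risk. Moreover,*

$$\mathcal R(\mathcal A(a))\sim\frac1n\Big[\inf_{s>0}\Big\{s\log p+2\sum_{k\ge1}\psi(\sqrt n\,a_k,s)\Big\}\Big]^2.\tag{2.3}$$

Cai and Zhou (2012) found the rates over the weak $\ell_q$ ball $\mathcal G_q$ and the polynomial decay space $\mathcal H_\alpha$. For a fixed radius $c$ and $0<q<1$, the first is $\mathcal B(a)$ with $a_k=(c/k)^{1/q}$. The second is $\mathcal A(a)$ with $a_k=Mk^{-\alpha-1}$. Let $r(\tau)=\inf_d\sup_{|\theta|\le\tau}\mathrm E|d(\theta+Z)-\theta|$, where $Z\sim N(0,1)$.

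**Corollary 1.** *We have*

$$\mathcal R(\mathcal G_q)^{1/2}\sim\frac c{1-q}\Big\{\frac{2\log(p/n^{q/2})}n\Big\}^{(1-q)/2},$$

$$\mathcal R(\mathcal H_\alpha)^{1/2}\sim\begin{cases}\displaystyle 2M^{\frac1{\alpha+1}}\,n^{-\frac\alpha{2\alpha+2}}\int_0^\infty r(x^{-\alpha-1})\,dx,&L\ll n^{\frac1{2\alpha+2}},\\[3mm]\displaystyle\frac{2(\alpha+1)}\alpha M^{\frac1{2\alpha+1}}\Big(\frac{2\alpha+1}{2\alpha+2}\cdot\frac{fL}n\Big)^{\frac\alpha{2\alpha+1}},&L\gg n^{\frac1{2\alpha+2}}.\end{cases}$$

The first regime for $\mathcal H_\alpha$ is a sum of bounded normal mean problems. The second is an optimal recovery problem of the kind in Donoho (1994). Formula (2.3) also covers the transition between them. Our estimator for (2.3) is a theoretical construction that works column by column and need not be symmetric.

## 3. One Estimator for Both Spaces?

Xue and Zou (2012) proposed combining banding with thresholding, and studied a double thresholding rule by simulation. A different combination attains both constants in Theorem 1. With $k_n$ and $\lambda_n$ as in Section 1, let

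$$\hat\sigma_{ij}=\sigma^*_{ij}\cdot I\big(|i-j|\le k_n\ \text{ or }\ |\sigma^*_{ij}|\ge\lambda_n\big).\tag{3.1}$$

**Theorem 3.** *For every $M$, the maximum risk of (3.1) is $(1+o(1))\mathcal R(\mathcal A_\eta)$ over $\mathcal A_\eta$, and $(1+o(1))\mathcal R(\mathcal B_{\eta'})$ over $\mathcal B_{\eta'}$ for every $\eta'\in(0,1)$.*

So, to first order, it costs nothing not to know whether the ordering of the variables is informative. The bandwidth does depend on $\eta$. We leave open whether the constant in (1.3) can be attained with $\eta$ unknown.

## Appendix

Below, $c$ and $C$ are positive constants that may depend on $a$ and on the implied constants in the choice of $k_n$. Other dependence is shown by subscripts. The number $\varepsilon\in(0,1/4)$ is small and fixed, and we let $n\to\infty$ before $\varepsilon\to0$.

We use two standard facts (Boucheron, Lugosi and Massart (2013), Chapters 4 and 5). The first is the Gibbs formula $\log\mathrm E_Pe^F=\sup_Q\{\mathrm E_QF-\mathrm{KL}(Q\|P)\}$. The second is that, for $Z\sim N(0,\Gamma)$ and $F$ with Euclidean Lipschitz constant $b$,

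$$\log\mathrm Ee^{F(Z)-\mathrm EF(Z)}\le b^2\|\Gamma\|_2/2.\tag{A.1}$$

For a law $Q$ of $(\theta,Y)$ with $|\theta_i|\le\tau_i$, put

$$B(Q)=\inf_d\mathrm E_Q\|d(Y)-\theta\|_1,\qquad I(Q)=\mathrm E_Q\,\mathrm{KL}\big(Q_{Y|\theta}\,\|\,N(\theta,\Gamma)\big).$$

**Lemma 1.** *We have $G(\Gamma,\tau,s)=\sup\{B(Q)-sI(Q):I(Q)<\infty\}$. The function $G$ is nondecreasing in $\tau$ and in $\Gamma$, convex and nonincreasing in $s$, and additive over the blocks of a block diagonal $\Gamma$. Also, $G(b^2\Gamma,b\tau,s)=bG(\Gamma,\tau,s/b)$.*

**Proof.** By clipping, we may restrict $d$ to take values in the parameter box. Such rules form a convex, weakly compact subset of $L^2(N(0,\Gamma))$. The Gibbs formula gives

$$G=\inf_d\sup_Q\{\mathrm E_Q\|d(Y)-\theta\|_1-sI(Q)\}.$$

The expression in braces is concave in $Q$, by joint convexity of relative entropy. If $I(Q)<\infty$, then $Y$ has a density. The expression is then convex and norm continuous in $d$, hence weakly lower semicontinuous. The minimax theorem of Fan (1953) allows the infimum and supremum to be exchanged for a convex-concave function that is lower semicontinuous in its convex argument, when that argument ranges over a compact set. This proves the formula and the claims about $s$.

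Product rules give one inequality in the additivity, and product laws $Q$ give the other. If $\Gamma\preceq\Gamma'$, replace a rule $d$ for $\Gamma'$ by $y\mapsto\mathrm Ed(y+\xi)$ with $\xi\sim N(0,\Gamma'-\Gamma)$, and apply Jensen's inequality. The remaining claims follow from the definition. ∎

**Lemma 2.** *Let $H(\tau,s)=\max_{0\le u\le\tau}\{u-su^2/(2f)\}$.*

*(a) $c\min(\tau,1+1/s)\le\psi_m\le\psi\le\min\{\tau,C(1+1/s)\}$, uniformly in $m$.*

*(b) $H\le\psi\le(1+2s)H$.*

*(c) $\{1-C_m(1+1/s)/\tau\}\chi_m(s)\le\psi_m(\tau,s)\le\chi_m(s)$.*

*(d) $\psi(\tau,s)\ge r(\tau)$, and there is $s_0=s_0(\varepsilon)$ such that $\psi(\tau,s_0)\le(1+\varepsilon)r(\tau)$ for all $\tau$.*

**Proof.** (a) For $0\le w\le1$, the rule $d(y)=wy$ and (A.1) give

$$m^{-1}G(\Gamma,\tau\mathbf 1,s)\le(1-w)\tau+w\sqrt{2\max_i\gamma_{ii}/\pi}+w^2\|\Gamma\|_2/(2s).\tag{A.2}$$

The choices $w=0$ and $w=1$ give the upper bound. For the lower bound, let $\theta=\pm u\mathbf 1$ with equal probabilities, and let $Y\sim N(0,\Gamma)$ be independent of $\theta$. Lemma 1 gives

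$$G(\Gamma,\tau\mathbf 1,s)\ge mu-su^2\mathbf 1^T\Gamma^{-1}\mathbf 1/2,\qquad0\le u\le\tau.\tag{A.3}$$

Hence $G(1,\tau,s)\ge\min(\tau,1/s)/2$. Jensen's inequality gives $G(1,\tau,s)\ge r(\tau)$. The function $r$ is nondecreasing, and a two-point prior gives $r(\tau)\ge2\tau\Phi(-\tau)$. Finally, $\psi_m\ge G(1,\tau,s)$ by additivity.

(b) Take $w=\min(1,\tau s/f)$ in (A.2). This gives $\psi\le H+w$. We have $w\le2sH$, because $H\ge\min(\tau,f/s)/2$ and $f\ge1$.

For the lower bound, take $\Gamma\in\mathcal A^l$ and a unit vector $v$ with $v^T\Gamma v$ close to $f$. Sum all diagonal translates of the positive semidefinite matrix $(v_iv_j\gamma_{ij})$. The result is a banded positive semidefinite Toeplitz matrix with entries $\varrho_k=\sum_iv_iv_{i+k}\gamma_{i,i+k}$. Here $\varrho_0\le1$, $|\varrho_k|\le a_{|k|}$ for $k\neq0$, and $\sum_{k\in\mathbb Z}\varrho_k=v^T\Gamma v$.

Take a convex combination with the identity, giving the identity a small weight, and let $\Gamma_m\in\mathcal A^m$ be its $m\times m$ section. The inverses $\Gamma_m^{-1}$ are uniformly bounded, and $\|\Gamma_m\mathbf 1-f'\mathbf 1\|_2=O(1)$ for some $f'$ close to $f$. So $\mathbf 1^T\Gamma_m^{-1}\mathbf 1/m\to1/f'$, and (A.3) gives $\psi\ge H$.

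(c) The rule $d(y)=y$ gives the upper bound. For the lower bound, let $\theta$ be uniform on $[-\tau,\tau]^m$, let $W$ be symmetric and independent of $\theta$, and put $Y=\theta+W$. On the set where both $Y+W$ and $Y-W$ lie in the cube, the law of $(Y,W)$ is invariant under $W\mapsto-W$. The two corresponding losses add up to at least $2\|W\|_1$. Therefore

$$B(Q)\ge\mathrm E\Big[\|W\|_1\prod_i(1-|W_i|/\tau)_+\Big]\ge\mathrm E\|W\|_1-\mathrm E\|W\|_1^2/\tau.\tag{A.4}$$

Give $W$ density proportional to $e^{\|z\|_1/s}$ with respect to $N(0,\Gamma)$. Then $\mathrm E\|W\|_1-sI(Q)=s\log\mathrm Ee^{\|Z\|_1/s}\ge0$. Convexity gives $\mathrm E\exp\{\|Z\|_1^2/(4m^2)\}\le\sqrt2$, so the Gibbs formula yields

$$\mathrm E\|W\|_1^2\le4m^2\{I(Q)+1\}\le4m^2\{\mathrm E\|W\|_1/s+1\}.$$

Thus $\mathrm E\|W\|_1^2\le C_m(1+1/s)^2$, and $\psi_m\ge\chi_m-C_m(1+1/s)^2/\tau$. The claim follows, since (a) implies $\chi_m\ge c(1+1/s)$.

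(d) The first claim was shown in (a). For small $\tau$, compare $\psi\le\tau$ with $r(\tau)\ge2\tau\Phi(-\tau)$. For large $\tau$, compare $\psi\le\sqrt{2/\pi}+f/(2s)$ with $r(\tau)\ge\sqrt{2/\pi}-1/\tau$, which follows from (A.4).

It remains to treat $\tau$ in a compact subinterval of $(0,\infty)$. Put $\delta=\varepsilon/4$. By scaling, some scalar rule bounded by $\tau$ has maximum absolute risk at most $(1+2\delta)r(\tau)$ at noise variance $(1+\delta)^2$. Convolve it with $N(0,2\delta+\delta^2)$. The new rule satisfies the same risk bound at unit variance, and its Lipschitz constant is at most $\tau/\sqrt\delta$. By monotonicity we may assume that $\Gamma$ has unit diagonal. Applying the rule to each coordinate and using (A.1), we get $\psi\le(1+2\delta)r(\tau)+f\tau^2/(2\delta s)$. Now take $s$ large. ∎

The next lemma uses Bernstein's device of long blocks separated by short gaps.

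**Lemma 3.** *There is $m=m(\varepsilon)$ such that, for every $l$, every $\Gamma\in\mathcal A^l$, every unimodal sequence $\tau=(\tau_1,\dots,\tau_l)$ and every $s>0$,*

$$G\big((1+\varepsilon)^2\Gamma,(1+\varepsilon)\tau,s\big)\le(1+C\varepsilon)\sum_i\psi_m(\tau_i,s)+C_\varepsilon\max_i\psi_m(\tau_i,s).$$

*Consequently $\psi\le(1+C\varepsilon)\psi_m$ and $\chi\le(1+C\varepsilon)\chi_m$.*

**Proof.** Lemma 2(a) gives $\psi_m(u,s/2)\le C\psi_m(u,s)$. By scaling and convexity in $s$, for $\Gamma'\in\mathcal A^m$ and $1\le b\le2$,

$$G(b^2\Gamma',bu\mathbf 1,s)\le bm\psi_m(u,s/b)\le\{1+C(b-1)\}m\psi_m(u,s).\tag{A.5}$$

Choose $g$ with $2A_g\le\varepsilon$, and then $m\ge g/\varepsilon^2$. Divide the indices into periods, each consisting of a block of length $m$ followed by a gap of length $g$. An incomplete last period counts entirely as gap. If $x'$ and $x''$ are the block and gap parts of a vector $x$, then

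$$x^T\Gamma x\le(1+\varepsilon)x'^T\Gamma x'+(1+1/\varepsilon)f\|x''\|_2^2.$$

The entries joining different blocks have absolute row sums at most $\varepsilon$. So $\Gamma$ is dominated by a block diagonal matrix that equals $(1+\varepsilon)(\Gamma_b+\varepsilon I)$ on each block $b$ and $C/\varepsilon$ on each gap coordinate. Note that $(\Gamma_b+\varepsilon I)/(1+\varepsilon)\in\mathcal A^m$.

Apply Lemma 1, using (A.5) on the blocks and (A.2) with Lemma 2(a) on the gaps. A complete period contributes at most $(1+C\varepsilon)m+Cg/\varepsilon\le(1+C'\varepsilon)m$ times its largest value of $\psi_m(\tau_i,s)$. These values form a unimodal sequence, whose total variation is at most twice its maximum. Replacing period maxima by period averages therefore costs at most $C_\varepsilon\max_i\psi_m(\tau_i,s)$. The incomplete period obeys the same bound. This proves the inequality.

For the consequences, apply it with constant $\tau$ to a direct sum of many copies of $\Gamma$, and use additivity. Then let $\tau\to\infty$ and use Lemma 2(c). ∎

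**Proof of Theorem 2.** Put $\tau_k=\sqrt n\,a_k$ and

$$U=\sum_k\min(\tau_k,t_n),\qquad V(x)=\inf_{s>0}\Big\{sx+2\sum_k\psi(\tau_k,s)\Big\},\qquad V=V(L).$$

We have $k_n\to\infty$ and $k_n\le C\sqrt{n/L}$. Hence $t_n\asymp\sqrt L$, $U\asymp k_n\sqrt L$ and $\sqrt{L/n}=o(e_n)$.

Lemma 2(a) gives $V\ge c\min(k\tau_k,\sqrt{kL})$ for each fixed $k$. With $s=L^{-1/2}$, it also gives $V\le\sqrt L+C\sum_k\min(\tau_k,\sqrt L)$. Thus

$$\sqrt L\ll V\ll\sqrt n.\tag{A.6}$$

Since $\sum_k\min(\tau_k,1)\le CV$, we have $\sum_{k>CV}\tau_k\le CV$. Iterating (2.1) produces an integer $K$ with

$$V\le K\le C_\varepsilon V,\qquad\sum_{k>K}\tau_k\le\varepsilon V.\tag{A.7}$$

Replacing $s$ by $\min(s,s_0)$ and using Lemma 2(d) gives

$$V(x+y)\le(1+\varepsilon)V(x)+s_0y,\qquad x,y\ge0.\tag{A.8}$$

We treat the upper bounds first. Regressing the other variables on the $j$th gives the exact representation

$$\sqrt n\,\sigma^*_{ij}=\theta_i'+\sqrt{\sigma^*_{jj}}\,Z_i,\qquad\theta_i'=\frac{\sigma^*_{jj}}{\sigma_{jj}}\theta_i,\qquad\theta_i=\sqrt n\,\sigma_{ij},\qquad i\ne j.\tag{A.9}$$

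Here $Z$ is centered Gaussian, is independent of $\sigma^*_{jj}$, and has covariances $\sigma_{il}-\sigma_{ij}\sigma_{lj}/\sigma_{jj}$. Outside an event of probability $p^{-20}$,

$$|\sigma^*_{jj}/\sigma_{jj}-1|\le C\sqrt{L/n}\quad\text{for all }j.\tag{A.10}$$

Both spaces have $\|\Sigma\|_2\le\|\Sigma\|_1\le C$. So on the $\sqrt n$ scale, the diagonal error and $\|\theta'-\theta\|_1$ are $O(\sqrt L)$, which is $o(U)$ and $o(V)$.

If an estimator keeps or discards each $\sigma^*_{ij}$, the fourth moment of its $\ell_1$ error is at most $Cp^8$. For such estimators, events of probability $O(p^{-20})$ are negligible by the Cauchy–Schwarz inequality.

*Upper bound in (2.2).* Fix a set $J$ of off-diagonal positions in column $j$, and put $U_J=\sum_{i\in J}\min(|\theta_i|,t_n)$. Call $i\in J$ large if $|\theta_i|>e_nt_n/4$, and small otherwise. The number $\nu$ of large indices is at most $4U_J/(e_nt_n)$. Also,

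$$\sum_i\mathrm E(|Z_i|-t_n)_+^2\le2pe^{-t_n^2/2}=2k_n.$$

Apply (A.1) to the first sum below and to the square root of the second. With probability at least $1-2p^{-21}$,

$$\sum_{i\text{ large}}|Z_i|\le C(\nu+\sqrt{\nu L}),\qquad\sum_i(|Z_i|-t_n)_+^2\le C(k_n+L).$$

Assume (A.10), and measure errors from $\theta'$. At a large index the error is at most $(1+e_n)\min(|\theta_i|,t_n)+2|Z_i|$. At a discarded small index it is at most $(1+e_n)|\theta_i|$. At a retained small index we must have $|Z_i|\ge(1+e_n/2)t_n$, so the error is at most $2|Z_i|\le12(|Z_i|-t_n)^2/(e_n^2t_n)$.

Now $\nu\le Ce_nU_J$ and $\sqrt{\nu L}\le C(e_nU_J+e_n^{-2}\sqrt L)$. Summing over $J$ gives

$$\sum_{i\in J}|\sqrt n\,\hat\sigma_{ij}-\theta_i'|\le(1+Ce_n)U_J+Ce_n^{-2}\big(\sqrt L+k_n/\sqrt L\big).\tag{A.11}$$

The last term is at most $Ce_n^3k_n\sqrt L=o(U)$, and $U_J\le U$ on $\mathcal B(a)$. A union bound over $j$ completes this part.

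*Upper bound in (2.3).* Take a near minimizer $s$ in the definition of $V$. Raise it to $\varepsilon V/L$ if it is smaller, and then lower it to $s_0$ if it is larger. By Lemma 2(d) and (A.6),

$$sL+2\sum_k\psi(\tau_k,s)\le(1+C\varepsilon)V,\qquad s\le s_0,\qquad1/s=o(V).$$

Reserve $\lceil\varepsilon n\rceil$ observations for a pilot estimator. From a finite $n^{-1}$-net of $\mathcal A(a)$ in the entrywise maximum norm, choose the element $\tilde\Sigma$ closest to their sample covariance matrix. With probability at least $1-p^{-20}$, its entrywise error is at most $b_n=C_\varepsilon\sqrt{L/n}$. In that case

$$\|\tilde\Sigma-\Sigma\|_2\le\delta_n:=b_n+2\sum_k\min(b_n,2a_k)\to0.\tag{A.12}$$

Compute $\sigma^*_{ij}$ from the remaining $n_1$ observations, so that (A.9) holds with $n_1$ in place of $n$.

For column $j$, let $J=\{i:1\le|i-j|\le K\}$. Let $\Gamma$ and $\tilde\Gamma$ be the restrictions of $\Sigma$ and $\tilde\Sigma$ to $J$. They lie in $\mathcal A^{|J|}$, because consecutive relabeling does not increase distances. Put $D=(1+\varepsilon)(\tilde\Gamma+\varepsilon I)$. Choose a rule $d$ that comes within 1 of $G_j=G(D,((1+\varepsilon)\tau_{|i-j|})_{i\in J},s)$. Lemma 3, applied to $(\tilde\Gamma+\varepsilon I)/(1+\varepsilon)$, and Lemma 2(a) give

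$$G_j+sL\le(1+C\varepsilon)V+o(V).$$

If $\sigma^*_{jj}\le1+\varepsilon$, generate centered Gaussian noise $\xi$ with covariance $D-\sigma^*_{jj}(\tilde\Gamma+\delta_nI)\succeq\varepsilon I/2$. Estimate $\sigma_{Jj}$ by $n_1^{-1/2}d(\sqrt{n_1}\,\sigma^*_{Jj}+\xi)$. If $\sigma^*_{jj}>1+\varepsilon$, estimate it by zero. Use $\min(\sigma^*_{jj},1)$ on the diagonal and zero in all other positions. The loss of this estimator is bounded by a constant.

Condition on a pilot satisfying (A.12) and a value of $\sigma^*_{jj}$ satisfying (A.10). The input to $d$ is then $N(\theta',D')$, where $\theta'$ lies in the parameter box, $D'\succeq\varepsilon I/2$, and

$$D-D'=\sigma^*_{jj}\big(\tilde\Gamma+\delta_nI-\Gamma+\sigma_{Jj}\sigma_{Jj}^T/\sigma_{jj}\big)\succeq0.$$

The rank-one term is dominated by $\Gamma$, so $\operatorname{tr}(D-D')\le C(K\delta_n+1)=o(V)$. The density of $N(\theta',D')$ relative to $N(\theta',D)$ is therefore at most

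$$(\det D/\det D')^{1/2}\le\exp\{\varepsilon^{-1}\operatorname{tr}(D-D')\}\le e^\Delta,$$

for a deterministic $\Delta=o(V)$. By Markov's inequality, conditionally,

$$\Pr\{\|d-\theta'\|_1>G_j+1+s(L+\Delta+u)\}\le e^{-u}/p,\qquad u>0.$$

Take a union bound over $j$ and integrate in $u$. Bound the entries beyond lag $K$ by (A.7). The risk is at most $(1+C\varepsilon+o(1))V^2/n$. Averaging the estimator over the added noise does not increase its risk.

We turn to the lower bounds. Put $\kappa=(1-\varepsilon)/\sqrt{1+\varepsilon}$.

*Lower bound in (2.2).* We use the independent blocks prior for sparse normal means (see Johnstone (2019)). As in (A.7), there is $K'$ with $k_n\le K'\le C_\varepsilon k_n$ and $\sum_{k>K'}\tau_k\le\varepsilon U$. Choose $K'$ disjoint subsets of $\{2,\dots,p\}$, each of size $N=\lfloor(p-1)/K'\rfloor$. Then $2\log N\sim t_n^2$.

In the $k$th subset, choose one coordinate of $\theta$ uniformly and independently, and give it the value $\mu_k=\min\{\tau_{k+1},(1-\varepsilon)t_n\}$. All other coordinates are zero. With $\beta=\kappa\theta/\sqrt n$ and independent standard normal $X_1,\xi_2,\dots,\xi_p$, let

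$$X_i=\beta_iX_1+\sqrt{1-\varepsilon}\,\xi_i,\qquad i\ge2.$$

Since $\max_i\beta_i\to0$, the variances are at most 1 for large $n$. The first column obeys the decay bounds by construction. The nonzero off-diagonal entries of column $i\ge2$ are $\beta_i\le a_1$ and at most one entry $\beta_i\beta_l\le a_{k+1}$ for each $k$. So the covariance matrix lies in $\mathcal B(a)$.

Condition on the sample of $X_1$. The statistics $\sqrt n\,\sigma^*_{i1}/(\kappa\sigma^*_{11})$ are sufficient, independent and normal, with means $\theta_i$. Their common variance is at least 1 when $\sigma^*_{11}\le1+\varepsilon$, an event whose probability tends to 1.

Let $\pi_i$ be the posterior probabilities of the location in the $k$th subset. The posterior $\ell_1$ risk on that subset is at least

$$\mu_k\sum_i\min(\pi_i,1-\pi_i)\ge\mu_k(1-\max_i\pi_i).$$

The mean of $\max_i\pi_i$ is the probability that the true location has the largest statistic. It tends to zero uniformly in $k$, because $\mu_k\le(1-\varepsilon+o(1))\sqrt{2\log N}$. Hence the Bayes $\ell_1$ risk for the first column is at least

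$$(1-o(1))\kappa n^{-1/2}\sum_k\mu_k\ge(1-C\varepsilon-o(1))U/\sqrt n.$$

Jensen's inequality gives the bound for the squared loss.

*Lower bound in (2.3).* We construct a one-column problem in which a large error has small but sufficient probability. We then place many independent copies of it along the diagonal.

Take $m$ from Lemma 3, and a constant $k_0$ with $2\sum_{k>k_0}a_k^2\le\varepsilon^2$. Increase $K$ so that $m$ divides $K-k_0$. By (A.6), we can choose $T$ with $1+L/V\ll T\ll V$. Let

$$N=\lfloor p/(2K+1)\rfloor\to\infty,\qquad L'=(1-\varepsilon)\log N.$$

Since $L-\log N=o(V)$, (A.8) gives $V(L')\ge(1-\varepsilon)V(\log N)\ge(1-C\varepsilon)V$.

Divide $J=\{i\in\mathbb Z:k_0<|i|\le K\}$ into blocks $b$ of $m$ consecutive integers, and put $u_b=\min(T,\min_{i\in b}\tau_{|i|})$. We claim that

$$\inf_{s>0}\Big\{sL'+m\sum_b\psi_m(u_b,s)\Big\}\ge(1-C\varepsilon)V.\tag{A.13}$$

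For $s\ge\varepsilon V/L$ we have $1+1/s=o(T)$. Lemmas 2(c) and 3 then give $\psi_m(\min(\tau,T),s)\ge(1-C\varepsilon)\psi(\tau,s)$ for all $\tau$. Omitting the first $k_0$ lags and passing to block minima costs at most $2(k_0+m)T=o(V)$. Omitting the lags beyond $K$ costs at most $2\varepsilon V$. This proves (A.13) for these $s$. For smaller $s$, monotonicity shows that the expression in braces is at least its value at $\varepsilon V/L$, minus $\varepsilon V$.

Let $\mathcal S_b$ be the convex hull of the finite pairs $(B(Q),I(Q))$, taken over $\Gamma\in\mathcal A^m$ and laws $Q$ with $\|\theta\|_\infty\le u_b$. It contains $(0,0)$. By Lemma 1, the supremum of $B-sI$ over $\mathcal S_b$ is $m\psi_m(u_b,s)$. Slater's condition holds because $L'>0$. Lagrange duality and (A.13) therefore give points $(B_b,I_b)\in\mathcal S_b$ with

$$\sum_bI_b\le L',\qquad B:=\sum_bB_b\ge(1-C\varepsilon)V.$$

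Realize each convex combination by a random label that selects $\Gamma_b$ and the law of $(\theta_b,Y_b)$. Do this independently across blocks, and reveal the labels to the statistician. Call the joint law $Q$, and put $\Gamma=\bigoplus_b\Gamma_b$. Let $P$ have the same law for the labels and $\theta$, but with $Y\sim N(\theta,\Gamma)$ conditionally. Then $\mathrm{KL}(Q\|P)\le L'$.

Consider any rule $d$, which we may clip to the parameter box. Under $Q$, the posterior Bayes risks of the blocks are independent, lie in $[0,mT]$, and have total mean $B$. Given the labels and $Y$, the block losses of $d$ are independent, lie in $[0,2mT]$, and have means at least these posterior risks. A sum of independent variables in $[0,2mT]$ has variance at most $2mT$ times its mean, and $T=o(B)$. Two applications of Chebyshev's inequality show that

$$F=\{\|d-\theta\|_1\ge(1-\varepsilon)B\}$$

satisfies $Q(F)\to1$, uniformly in $d$. The data processing inequality $L'\ge Q(F)\log\{1/P(F)\}-\log2$ now gives, for large $n$,

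$$P(F)\ge N^{-1+\varepsilon/2}.\tag{A.14}$$

This bound extends to randomized rules by averaging.

Next we embed this problem in $2K+1$ consecutive variables, indexed by $-K,\dots,K$. Put $\Gamma_\varepsilon=(1-\varepsilon)\Gamma+\varepsilon I$ and $\beta=\kappa\theta/\sqrt n$. Let

$$X_J\sim N(0,\Gamma_\varepsilon),\qquad X_0=\beta^T\Gamma_\varepsilon^{-1}X_J+\sqrt{1-\varepsilon}\,\xi,$$

where $\xi$ and the remaining variables are independent standard normals. Then $\operatorname{Cov}(X_J,X_0)=\beta$ and $\operatorname{Var}(X_0)\le1-\varepsilon+\|\beta\|_2^2/\varepsilon\le1$. So the covariance matrix lies in $\mathcal A^{2K+1}$.

Let $\Gamma^*$ be the sample covariance matrix of $X_J$, and let $\hat b$ be the least squares coefficient of $X_0$ on $X_J$. Given the labels and the design, $\hat b$ is sufficient, and

$$\sqrt n\,\kappa^{-1}\Gamma_\varepsilon\hat b\sim N\big(\theta,\ \kappa^{-2}(1-\varepsilon)\Gamma_\varepsilon(\Gamma^*)^{-1}\Gamma_\varepsilon\big).$$

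The event $\Gamma^*\preceq(1+\varepsilon)\Gamma_\varepsilon$ depends only on the whitened design, which is independent of the labels and $\theta$. Its probability tends to 1, because $K=o(n)$. On this event the covariance above dominates $\Gamma$, so the data can be simulated from the labels and $Y\sim N(\theta,\Gamma)$. By (A.14), every estimator of $\beta$ has $\ell_1$ error at least $\kappa(1-\varepsilon)B/\sqrt n$ with Bayes probability at least $N^{-1+\varepsilon/2}/2$.

Finally, put $N$ independent copies of this prior along the diagonal of $\Sigma$, and complete the matrix with an identity block. The posterior factorizes over the copies, and their data are independent. For any estimator, the probability that all $N$ central columns have error below $\kappa(1-\varepsilon)B/\sqrt n$ is thus at most

$$(1-N^{-1+\varepsilon/2}/2)^N\to0.$$

Hence $\mathcal R(\mathcal A(a))\ge(1-C\varepsilon-o(1))V^2/n$. ∎

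**Proof of Theorem 1.** The bandwidth $k_n$ of Section 1 is an admissible choice in Theorem 2, and $k_n\le CL$. We have $t_n\sim\sqrt{2L}$ and $U=(k_n+O(1))t_n$. This gives (1.2) and the claim about thresholding.

Let $V_0$ be the infimum in (1.3). Lemma 2(b,c) and the inequality $e^{\|z\|_1/s}\le\sum_{v\in\{\pm1\}^m}e^{v^Tz/s}$ give

$$f/(2s)\le\chi(s)\le f/(2s)+s\log2.$$

Minimizing over $s$ gives the stated bounds on $V_0^2/n$. In particular, $V_0\asymp\sqrt{k_nL}$, and (1.3) implies (1.4).

For the upper bound in (1.3), let $J$ be the off-diagonal band in column $j$. The covariance of $Z_J$ in (A.9) is dominated by a matrix in $\mathcal A^{|J|}$, and $|J|\le2k_n$. By Jensen's inequality, $s\log\mathrm Ee^{\|Z_J\|_1/s}\le2k_n\chi(s)$. Hence

$$\Pr\Big\{\max_j\|Z_J\|_1>sL+2k_n\chi(s)+su\Big\}\le e^{-u}.$$

A near minimizer satisfies $s\le2V_0/L=o(V_0)$. The scaled bias is at most $2\sum_{k>k_n}\tau_k\le C\sqrt L=o(V_0)$. Together with (A.10), this bounds the risk of banding by $(1+o(1))V_0^2/n$.

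For the lower bound, note that $\tau_k\ge M\sqrt L$ for $k<k_n$. If $s\ge\varepsilon V_0/L$, then $1+1/s=o(\sqrt L)$, and Lemmas 2(c) and 3 give $\psi(\tau_k,s)\ge(1-C\varepsilon)\chi(s)$ for these $k$. Smaller values of $s$ lower the infimum by at most $\varepsilon V_0$, as in (A.13). So $V\ge(1-C\varepsilon-o(1))V_0$, and (2.3) completes the proof. ∎

**Proof of Corollary 1.** For $\mathcal G_q$ we have $k_n\asymp(n/L)^{q/2}$, so $t_n^2\sim2\log(p/n^{q/2})$. Also, $\sum_k\min\{(c/k)^{1/q},\lambda\}\sim c\lambda^{1-q}/(1-q)$ as $\lambda\to0$. Now apply (2.2).

For $\mathcal H_\alpha$, comparison with an integral gives

$$\sum_kr(\tau_k)\sim(M\sqrt n)^{1/(\alpha+1)}\int_0^\infty r(x^{-\alpha-1})\,dx.$$

In the first regime this dominates $L$, so $V\sim2\sum_kr(\tau_k)$ by Lemma 2(d).

In the second regime, choose $h$ so that $u_k=\min(\tau_k,h)$ satisfies $\sum_ku_k^2=fL$. Then $sL+2\sum_kH(\tau_k,s)\ge2\sum_ku_k$ for all $s$, with equality at $s=f/h$. Write $h=M\sqrt n\,x^{-\alpha-1}$. Since $L=o(n)$, we have $x\to\infty$, and

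$$\sum_ku_k\sim\frac{\alpha+1}\alpha hx,\qquad fL\sim\frac{2\alpha+2}{2\alpha+1}h^2x.$$

The condition $L\gg n^{1/(2\alpha+2)}$ implies $h\to\infty$, so $V\sim2\sum_ku_k$ by Lemma 2(b). Eliminating $x$ and $h$ gives the result. ∎

**Proof of Theorem 3.** Apply (A.11) with $J$ equal to the positions outside the band.

On $\mathcal A_\eta$ we have $U_J\le C\sqrt L$. The right side of (A.11) is then $O(k_n^{2/5}\sqrt L)=o(V_0)$. The error inside the band was bounded in the proof of Theorem 1.

On $\mathcal B_{\eta'}$, the same $k_n$ is admissible in Theorem 2, and the right side of (A.11) is at most $(1+o(1))U$. By (A.1), outside an event of probability $O(p^{-20})$, the scaled error inside the band is at most $C(k_n+\sqrt{k_nL})=o(U)$ in every column. ∎
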